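# Equivariant Projections via Matrix-Valued Weights and Their Optimal Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Frame averaging makes an arbitrary network equivariant by combining its values at transformed copies of the input. For invariant outputs, small weighted frames that preserve continuity are known. For general equivariant outputs, self-symmetric inputs have been an obstacle. In this paper, we remove this obstacle by using matrix-valued weights. For rotations of $n$ points in $\mathbb R^d$, with $d\ge3$ and $n\ge 2d$, we show that the optimal number of network evaluations is $\Theta(nd)$ for every nonzero output representation. If errors may be amplified by at most $\Lambda\ge4d^4$, the optimal number is $\Theta(nd+\log(1+L)/\log\Lambda)$, where $L$ is the degree of the output. Scalar weights cannot achieve this: they need $\Omega(L^3)$ evaluations for spherical harmonics in three dimensions, and exponentially many in $d$ for high-order tensors. We also apply the method to permutations.

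## 1. Introduction

Equivariance is a standard requirement in learning from point clouds. Canonicalization (Kaba et al., 2023) and frame averaging (Puny et al., 2022) impose it on an unconstrained network $f$, called the backbone. Their main cost is the number of evaluations of $f$.

Dym et al. (2024) showed that these methods often destroy continuity. They set the goal of finding cheap bounded projections onto the equivariant functions that preserve it. For invariant outputs, they constructed weighted frames of size $(d-1)!\binom n{d-1}$ for $SO(d)$ and $n^{2(d-1)}$ for $S_n$. Weighted ensembles were also used by Pozdnyakov and Ceriotti (2023), and further bounds for permutation frames appear in arXiv:2612.29248.

However, outputs such as forces, tensors and harmonic coefficients are harder, for two reasons. First, the output at a self-symmetric input must be fixed by the stabilizer of that input. Second, continuity passes this constraint to nearby inputs, although every equivariant function must still be reproduced exactly there. The equivariant results of Dym et al. therefore rely on an average over the stabilizer, a backbone that already respects it, or a frame tailored to particular outputs. To our knowledge, no construction whose cost is independent of the output representation was known for rotations.

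In this paper, we give such a construction and prove that it is optimal up to universal constants. We observe only differences $f(hc)-f(c)$ along a few generators $h$ of each stabilizer, and recover the output from them by inverting a matrix-valued Gram operator. The differences vanish by themselves at symmetric inputs, which yields continuity.

Several tools come from earlier work. Describing a fixed subspace through generators is standard (Finzi et al., 2021). Normalization by a matrix-valued Gram operator with a spectral threshold appears in Hashimoto et al. (2020, Proposition 4.2), and we use a continuous variant. Our topological bound adapts the cup-length method of Schwarz (1966), whose measure-valued versions are studied by Dranishnikov and Jauhari (2024) and Knudsen and Weinberger (2024).

Section 2 states the problem. Section 3 constructs canonical forms, and Section 4 builds the projection from them. Section 5 gives lower bounds, Section 6 treats permutations, and Section 7 concludes. Cited results are stated in Appendix A, and the proofs are in Appendix B.

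## 2. Backgrounds

We fix the notation in Section 2.1 and define the operators under study in Section 2.2.

### 2.1 Point clouds and output representations

A point cloud is a matrix $X\in V:=\mathbb R^{d\times n}$. Except in Section 6, we assume $d\ge3$, and $G$ is $SO(d)$ or $O(d)$ acting on the left. Outputs lie in a finite-dimensional orthogonal representation $\rho:G\to O(W)$ with $W\ne0$. A function $f:V\to W$ is *equivariant* if $f(gX)=\rho(g)f(X)$ for all $g$ and $X$.

For $\Gamma\subseteq G$, let $\Pi_\Gamma$ be the orthogonal projection onto the vectors fixed by $\Gamma$. We write $G_X$ for the stabilizer of $X$ and put $\Pi_X:=\Pi_{G_X}$.

Rotations by $\theta$ in a fixed plane act on $W$ with eigenvalues $e^{\pm\mathrm im\theta}$ for certain integers $m\ge0$, the *frequencies*. The largest frequency is the *degree* $L$ of $W$. Restricting to $SO(3)$ shows that all of $0,\ldots,L$ occur. Spherical harmonics of degree $L$ and the space $(\mathbb R^d)^{\otimes L}$ both have degree $L$.

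### 2.2 Equivariant projections

**Definition 2.1 ($k$-point projection).** An operator
$$\mathcal Ef(X)=\sum_{i=1}^kA_i(X)\,f(g_i(X)X),\qquad A_i(X)\in\operatorname{End}(W),\quad g_i(X)\in G,$$
is a *$k$-point projection* if, for every continuous $f$:

1. $\mathcal Ef$ is continuous and equivariant;
2. $\mathcal Ef=f$ when $f$ is equivariant.

Its *gain* is the least $\Lambda\le\infty$ such that $\|\mathcal Ef(X)\|\le\Lambda\sup_{Y\in GX}\|f(Y)\|$ for all $f$ and $X$. It has *scalar weights* if $A_i=w_i\rho(g_i)^{-1}$ with $w_i(X)\in\mathbb R$.

No regularity of $A_i$ or $g_i$ is assumed. Canonicalizations, frames and weighted frames all have scalar weights. The gain controls approximation: if $f$ is within $\eta$ of a continuous equivariant target on an invariant set, then $\mathcal Ef$ is within $\Lambda\eta$ of it there.

## 3. Canonical Forms with a Moving Threshold

In this section, we construct a one-parameter family of canonical forms for $SO(d)$. At each input, the family takes few values and almost all of its members are continuous.

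For a symmetric $n\times n$ matrix $0\preceq A\preceq I$, let $\beta(A)$ consist of $0$, $1$ and the eigenvalues of all leading principal submatrices of $A$.

**Lemma 3.1 (Orthonormalization above a threshold).** *For $t\in(0,1)\setminus\beta(A)$, one can choose an orthonormal basis $Q(A,t)$ of the spectral subspace of $A$ for eigenvalues above $t$, so that $Q$ is continuous in $A$ and locally constant in $t$.*

We apply the lemma at each scale of $M:=X^\top X$. For $\nu\in\mathbb Z$, let
$$\psi_\nu(\lambda):=\max\{0,1-|\log\lambda-\nu|\},\qquad\psi_\nu(0):=0 .$$
For $u\in(0,1)$, put $u_\nu:=u$ for even $\nu$ and $u_\nu:=1-u$ for odd $\nu$. Let $\mathcal B(X)$ be the set of $u$ such that $u_\nu\in\beta(\psi_\nu(M))$ for some $\nu$.

For $u\notin\mathcal B(X)$, concatenate the bases $Q(\psi_\nu(M),u_\nu)$ in decreasing order of $\nu$ into a matrix $Q$. Let $c_u(X)$ be $Q^\top M^{1/2}$, padded with zero rows to size $d\times n$. If the result is not in $SO(d)X$, change the sign of its last row.

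**Proposition 3.2.** *We have $|\mathcal B(X)|\le2nd$, and the following hold.*

1. *$c_u(X)\in SO(d)X$, it depends only on this orbit, and its last $d-\operatorname{rank}X$ rows vanish.*
2. *$c_u(X)$ is constant in $u$ on each component of $(0,1)\setminus\mathcal B(X)$.*
3. *If $X_j\to X$, then $c_u(X_j)\to c_u(X)$ for almost every $u$.*

## 4. Matrix-Valued Weights for Rotations

In this section, $G=SO(d)$. We introduce the difference operators in Section 4.1 and assemble the projection in Section 4.2.

### 4.1 Recovering an output from differences

For $h\in G$, put $q_h:=\rho(h)-I$ and $\delta_hf(c):=f(hc)-f(c)$. For a finite set $\Gamma\subseteq G$, define
$$\Delta_\Gamma:=\sum_{h\in\Gamma}q_h^\top q_h,\qquad T_\Gamma f(c):=\Delta_\Gamma^+\sum_{h\in\Gamma}q_h^\top\delta_hf(c),$$
where $+$ denotes the pseudoinverse. The operator $\Delta_\Gamma$ is the matrix-valued inner product of $(q_h)_{h\in\Gamma}$ with itself.

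**Lemma 4.1.** *If $f$ is equivariant, then $T_\Gamma f=(I-\Pi_\Gamma)f$. If $\Gamma$ fixes $c$, then $T_\Gamma f(c)=0$ for every $f$. If $\Delta_\Gamma\succeq\kappa^2(I-\Pi_\Gamma)$, then $\|T_\Gamma f(c)\|\le2|\Gamma|^{1/2}\kappa^{-1}\sup_{Gc}\|f\|$.*

Let $H_r:=\{\operatorname{diag}(I_r,h):h\in SO(d-r)\}$. These groups decrease from $H_0=G$ to the circle $H_{d-2}$ and the trivial group $H_{d-1}$. Fix $\Lambda\ge4d^4$, and put
$$\epsilon:=4/\Lambda,\qquad p:=\lfloor4\log(1+L)/\log\Lambda\rfloor+1 .$$

**Lemma 4.2 (Generators).**

1. *For $r\le d-3$, there is a set $\Gamma_r\subseteq H_r$ of at most four elements with $\Pi_{\Gamma_r}=\Pi_{H_r}$ and $\Delta_{\Gamma_r}\succeq(d-r)^{-6}(I-\Pi_{H_r})$.*
2. *There are angles $\theta_1,\ldots,\theta_p$ with $p^{-1}\sum_l|e^{\mathrm im\theta_l}-1|^2\ge\epsilon^2$ for all $1\le m\le L$.*

### 4.2 Construction of the projection

Fix $X$ and let $s:=\min\{\operatorname{rank}X,d-1\}$. Write $c_u=c_u(X)$. Choose $g_u\in G$, piecewise constant in $u$, with $X=g_uc_u$, and put $a_u:=\rho(g_u)$. The stabilizer of $c_u$ is $H_s$. Hence $g_u$ is determined up to right multiplication by $H_s$, and $G_X=g_uH_sg_u^{-1}$.

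Split $(0,1)$ into equal intervals $\mathcal I_0,\ldots,\mathcal I_{d-2}$, and let $\mathbb E_r$ denote the average over $u\in\mathcal I_r$. For $r\le d-3$, set
$$P_r:=\mathbb E_r\big[a_u\Pi_{H_r}a_u^\top\big],\qquad N_rf:=\mathbb E_r\big[a_uT_{\Gamma_r}f(c_u)\big].\tag{1}$$

For the circle, split $\mathcal I_{d-2}$ into $p$ equal parts. On the $l$-th part, let $h_u\in H_{d-2}$ be the rotation by $\theta_l$. Set
$$\begin{aligned}
\Delta&:=\mathbb E_{d-2}\big[a_uq_{h_u}^\top q_{h_u}a_u^\top\big],\qquad P_{d-2}:=\max\{I-\Delta/\epsilon^2,\,0\},\\
N_{d-2}f&:=\max\{\Delta,\epsilon^2\}^{-1}\,\mathbb E_{d-2}\big[a_uq_{h_u}^\top\delta_{h_u}f(c_u)\big],
\end{aligned}\tag{2}$$
where the maxima are applied to eigenvalues. Finally, put $P_{d-1}:=I$ and
$$\mathcal Ef(X):=\Pi_G\int_0^1f(c_u)\,du+\sum_{r=0}^{s-1}P_sP_{s-1}\cdots P_{r+1}\,N_rf.\tag{3}$$
All integrals here are finite sums.

**Theorem 4.3.** *For all $n\ge1$, $d\ge3$, $W$ and $\Lambda\ge4d^4$, the operator (3) is a $k$-point projection for $SO(d)$ with gain at most $\Lambda$ and*
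$$k\le10nd+5d+\frac{8\log(1+L)}{\log\Lambda}.$$
*For $O(d)$, the same gain is attained with twice as many points.*

**Remark 4.4.** The subgroups and angles use disjoint ranges of $u$, so they share one budget of $2nd$ breakpoints. This is why their costs add. Taking $\Lambda=\max\{4d^4,1+L\}$ gives $O(nd)$ evaluations for every $W$. We count evaluations of the backbone only; forming the weights also requires linear algebra on $W$.

## 5. Optimality

We show in Section 5.1 that both terms of Theorem 4.3 are necessary, and in Section 5.2 that scalar weights do not suffice.

### 5.1 Lower bounds for arbitrary weights

**Theorem 5.1.** *Let $n\ge d\ge3$. Every $k$-point projection satisfies*
$$k\ge\lfloor d/2\rfloor\lfloor(n-d)/2\rfloor+1 .$$
*If its gain is at most $\Lambda<\infty$, then also $k\ge\log(1+L)/\log\lceil7\Lambda\rceil$.*

For $n\ge2d$, the first bound is at least $nd/18$. Combining the two theorems gives our main result.

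**Corollary 5.2 (Optimal cost).** *Let $d\ge3$, $n\ge2d$, $G\in\{SO(d),O(d)\}$ and $W\neq0$. For $\Lambda\ge4d^4$, the least $k$ for which a $k$-point projection of gain at most $\Lambda$ exists is*
$$\Theta\Big(nd+\frac{\log(1+L)}{\log\Lambda}\Big).$$
*Without a constraint on the gain, it is $\Theta(nd)$. All implied constants are universal.*

### 5.2 Lower bounds for scalar weights

**Proposition 5.3.** *Let $n\ge d$. A $k$-point projection with scalar weights and finite gain satisfies:*

1. *$k\ge L^3/6$ if $G=SO(3)$ and $W$ consists of the spherical harmonics of degrees $0,\ldots,L$;*
2. *$k\ge\binom dt^2$ if $W=(\mathbb R^d)^{\otimes2t}$ with $t<d/2$.*

In the first case, matrix-valued weights attain constant gain with $O(n+\log(1+L))$ evaluations. In the second, they attain gain $4d^4$ with $O(nd)$ evaluations.

## 6. Application to Permutations

Here, $G=S_n$ permutes the columns of $X$, and $d\ge1$. The possible stabilizers no longer form one chain, but they are generated by adjacent transpositions once the points are sorted. The operators of Lemma 4.1 then give a polynomial bound.

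**Theorem 6.1.** *For every representation $W$ of $S_n$, there is a $k$-point projection of finite gain with*
$$k\le n\Big((d-1)\binom n2+1\Big).$$
*For the regular representation, scalar weights with finite gain require $k\ge n!$.*

## 7. Conclusions

We determined, up to universal constants, how many evaluations are needed to make a network rotation equivariant while preserving continuity. With matrix-valued weights, the output representation affects this number only through a logarithmic trade-off with the gain. We have not determined the optimum for $n<2d$, for gains below $4d^4$, or for permutations.

## A. Known Results

**(F1)** (Lubotzky et al., 1986.) Let $h_1,h_2,h_3$ be the rotations by $\arccos(-3/5)$ about the coordinate axes of $\mathbb R^3$. In every nontrivial irreducible representation of $SO(3)$, we have $\|\sum_i(\rho(h_i)+\rho(h_i)^{-1})\|\le2\sqrt5$.

**(F2)** (Borel, 1953; Takeuchi, 1962.) Put $a=\lfloor d/2\rfloor$ and $b=\lfloor(n-d)/2\rfloor$. The Pontryagin classes of the tautological bundle generate a subring of $H^*(\mathrm{Gr}_d(\mathbb R^n);\mathbb Q)$ isomorphic to $H^*(\mathrm{Gr}_a(\mathbb C^{a+b});\mathbb Q)$, with Pontryagin classes corresponding to Chern classes. In particular, $\mathsf p_1^{ab}\ne0$.

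**(F3)** (Bredon, 1997.) In rational Čech cohomology of metrizable spaces, pullback along a finite covering is injective. A class that vanishes on a subset also vanishes on an open neighborhood of that subset.

## B. Proofs

### Proof of Lemma 3.1

Let $\bar t$ be the midpoint of the component of $(0,1)\setminus\beta(A)$ containing $t$. It is continuous in $A$ and locally constant in $t$. Let $A_i$ be the leading $i\times i$ submatrix, and let $z_i:=(A_i-\bar tI)^{-1}e_i$, padded with zeros. Then $z_j^\top(A-\bar tI)z_i=0$ for $j<i$, and
$$z_i^\top(A-\bar tI)z_i=\frac{\det(A_{i-1}-\bar tI)}{\det(A_i-\bar tI)}\ne0,$$
where the empty determinant is $1$. Let $Z$ collect, in order, the $z_i$ for which this number is positive. The selected indices are locally constant in $A$.

Let $U$ be the spectral subspace in the statement. By Sylvester's law of inertia, $Z$ has $\dim U$ columns. The form $A-\bar tI$ is positive definite on their span and negative definite on $U^\perp$. Hence the orthogonal projection $\hat Q$ of $Z$ onto $U$ has full column rank. The matrix $Q:=\hat Q(\hat Q^\top\hat Q)^{-1/2}$ has the required properties, since the projection onto $U$ is continuous in $A$. ∎

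### Proof of Proposition 3.2

The set $\beta(A)$ has at most $n\operatorname{rank}A$ points in $(0,1)$. At each positive eigenvalue of $M$, at most two of the $\psi_\nu$ are nonzero. Thus $\sum_\nu\operatorname{rank}\psi_\nu(M)\le2d$, which gives $|\mathcal B(X)|\le2nd$.

If $\log\lambda\in[\nu,\nu+1)$, then $\psi_\nu(\lambda)+\psi_{\nu+1}(\lambda)=1=u_\nu+u_{\nu+1}$. So, for $u\notin\mathcal B(X)$, each positive eigenvalue of $M$ is selected by exactly one $\nu$. Therefore $Q$ is an orthonormal basis of the range of $M$, and $c_u^\top c_u=M$. This implies $c_u\in O(d)X$.

If $\operatorname{rank}X<d$, this orbit equals $SO(d)X$. Otherwise it consists of two $SO(d)$-orbits, and the sign correction selects the right one. Since $Q$ depends only on $M$ and $u$, claims 1 and 2 follow.

Claim 3 is clear for $X=0$. Otherwise, let $t=\operatorname{rank}X$, and choose integers $\nu_0<\nu_1$ such that the positive eigenvalues of $M$ lie in $(e^{\nu_0},e^{\nu_1})$. For large $j$, the matrix $M_j=X_j^\top X_j$ has $t$ eigenvalues in this interval. Its other eigenvalues are below $e^{\nu_0-1}$ and tend to zero. The first $t$ columns of its basis are then exactly those from $\nu_0\le\nu\le\nu_1$.

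For $u$ outside the countable set $\mathcal B(X)\cup\bigcup_j\mathcal B(X_j)$, these columns converge to $Q$ by Lemma 3.1. The remaining rows of $c_u(X_j)$ tend to zero. The sign correction is eventually constant if $t=d$, and it affects a row tending to zero if $t<d$. ∎

### Proof of Lemma 4.1

The kernel of $\Delta_\Gamma$ is the fixed space of $\Gamma$. For equivariant $f$, we have $\delta_hf=q_hf$, so $T_\Gamma f=\Delta_\Gamma^+\Delta_\Gamma f=(I-\Pi_\Gamma)f$. If $\Gamma$ fixes $c$, then every $\delta_hf(c)$ is zero.

Finally, $T_\Gamma$ applies the pseudoinverse of $w\mapsto(q_hw)_h$, which has norm at most $\kappa^{-1}$, to a vector of norm at most $2|\Gamma|^{1/2}\sup_{Gc}\|f\|$. ∎

### Proof of Lemma 4.2

**Part 1.** Put $b=d-r\ge3$. Let $\Gamma_r$ consist of the rotations in (F1), acting on the first three coordinates of $\mathbb R^b$, and a signed cyclic shift $z\in SO(b)$. For $w\in W$, put $\eta^2:=w^\top\Delta_{\Gamma_r}w$.

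Since $6-2\sqrt5>1$, (F1) shows that $w$ is within $\eta$ of a vector fixed by this copy of $SO(3)$. Each element of that copy therefore moves $w$ by at most $2\eta$. Also, $z$ moves $w$ by at most $\eta$.

A rotation in the coordinate plane $(i+1,i+2)$, with $0\le i\le b-2$, has the form $z^iRz^{-i}$ with $R\in SO(3)$. It moves $w$ by at most $2b\eta$. By Givens elimination, each element of $SO(b)$ is a product of at most $b(b-1)/2$ such rotations, so it moves $w$ by at most $b^3\eta$. Averaging over $H_r$ gives $\|w-\Pi_{H_r}w\|\le b^3\eta$, which proves both claims.

**Part 2.** Choose the angles independently and uniformly, and fix $m\ge1$. Since $|e^{\mathrm i\varphi}-1|\ge2|\varphi|/\pi$ on $[-\pi,\pi]$, each term is below $2\epsilon^2$ with probability at most $\epsilon$. If the mean is below $\epsilon^2$, more than half of the terms are below $2\epsilon^2$. This has probability at most
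$$2^p\epsilon^{p/2}=(16/\Lambda)^{p/2}\le\Lambda^{-p/4}<1/(1+L),$$
where we used $\Lambda\ge256$. A union bound over $m\le L$ finishes the proof. ∎

### Proof of Theorem 4.3

**(Well-definedness and equivariance)** We first show that, for $r\le s$, the matrix $P_r$ is a contraction independent of the choice of $g_u$, and
$$P_r\Pi_X=P_r,\qquad P_r\Pi_G=\Pi_G,\qquad P_s=\Pi_X,\qquad P_0=\Pi_G.\tag{4}$$

For $r\le d-3$, the matrix $a_u\Pi_{H_r}a_u^\top$ projects onto the fixed space of $g_uH_rg_u^{-1}$. This group is independent of the choice, contains $G_X$, and equals $G_X$ when $r=s$. The claims follow for these $r$.

If $s=d-1$, then $g_u$ is unique, $\Pi_X=I$ and $\Delta\Pi_G=0$. This covers $r=d-2$ and $r=d-1$.

If $r=s=d-2$, then on the $l$-th part of $\mathcal I_{d-2}$, the element $g_uh_ug_u^{-1}$ is a rotation by $\pm\theta_l$ in the circle $G_X$. So $\Delta$ acts on frequency $m$ of this circle as $p^{-1}\sum_l|e^{\mathrm im\theta_l}-1|^2$. Lemma 4.2 gives $P_{d-2}=\Pi_X$, and (4) is proved.

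The product $\Pi_Xa_u$ is independent of the choice of $g_u$. By (4), so is $P_{r+1}N_rf$ for $r<s$; when $r=d-2$, there is no choice to make. Hence (3) is well defined. Choosing $g_u(gX)=g\,g_u(X)$ shows that it is equivariant.

**(Projection)** If $f$ is equivariant, then $f(c_u)=a_u^\top f(X)$. Lemma 4.1 and (2) give $N_rf=(I-P_r)f(X)$. The sum in (3) telescopes to
$$(P_s-P_s\cdots P_0)f(X)=(\Pi_X-\Pi_G)f(X).$$
The first term of (3) is $\Pi_Gf(X)$, and $\Pi_Xf(X)=f(X)$. Thus $\mathcal Ef=f$.

**(Gain)** Suppose $\|f\|\le1$ on $GX$. Lemmas 4.1 and 4.2 give $\|N_rf\|\le4(d-r)^3$ for $r\le d-3$. For a unit vector $y$, put $y'=\max\{\Delta,\epsilon^2\}^{-1}y$. By the Cauchy–Schwarz inequality,
$$y^\top N_{d-2}f\le2(y'^\top\Delta y')^{1/2}\le2/\epsilon=\Lambda/2 .$$
Since $1+4\sum_{b=3}^db^3\le2d^4\le\Lambda/2$, the gain is at most $\Lambda$.

**(Continuity)** Let $f$ be continuous and $X_j\to X$. By passing to subsequences, we may assume that $s(X_j)=s'$ is constant. Then $s'\ge s$. A superscript $j$ marks objects defined at $X_j$. All $N_r^jf$ are bounded, by the preceding estimates.

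For almost every $u$, we have $c_u^j\to c_u$. Every limit point $g$ of $g_u^j$ then satisfies $X=gc_u$, so it lies in $g_uH_s=G_Xg_u$. Consequently, if a continuous function on $G$ is constant on this coset, its values at $g_u^j$ converge to that constant. Dominated convergence gives four facts.

- (a) For $r\le s$, we have $P_r^j\to P_r$. The integrand defining $P_r$ or $\Delta$ is constant on the coset. For $r=s=d-2$, this uses that $H_{d-2}$ is abelian.
- (b) For $s<r\le s'$, we have $P_r^j\Pi_X\to\Pi_X$. Indeed, $gH_rg^{-1}\subseteq G_X$ for every $g$ in the coset. For $r=d-2$, this gives $\Delta^j\Pi_X\to0$, and we use $I-P^j_{d-2}=\max\{\Delta^j,\epsilon^2\}^{-1}\Delta^j$.
- (c) For $s\le r<s'$, we have $N_r^jf\to0$. The group $H_r$ fixes $c_u$, so $\delta_hf(c_u^j)\to0$ for $h\in H_r$.
- (d) For $r<s$, we have $\Pi_XN_r^jf\to\Pi_XN_rf$. Indeed, $\Pi_X\rho(g)$ is constant on the coset. For $r=d-2$, the coset is a single point and $\Delta^j\to\Delta$.

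The first term of (3) converges, and the terms with $r\ge s$ tend to zero by (c). For $r<s$, facts (a) and (d), together with $P_{r+1}=P_{r+1}\Pi_X$, give
$$P_s^j\cdots P_{r+1}^jN_r^jf\to P_s\cdots P_{r+1}N_rf.$$
This limit lies in the range of $P_s=\Pi_X$. By (b), the remaining contractions $P^j_{s+1},\ldots,P^j_{s'}$ do not change it. Hence $\mathcal Ef(X_j)\to\mathcal Ef(X)$.

**(Number of points)** There are $d-2$ intervals that each need at most five evaluations, and $p$ intervals that each need two. Each point of $\mathcal B(X)$ adds at most five. All evaluations are on $GX$, and their number is at most $10nd+5(d-2)+2p$. This implies the stated bound.

**(The group $O(d)$)** Fix a reflection $\sigma$, and use $\frac12\big(\mathcal Ef(X)+\rho(\sigma)\mathcal Ef(\sigma X)\big)$. This function is continuous and is equivariant under both $SO(d)$ and $\sigma$. The operator fixes $O(d)$-equivariant functions and has gain at most $\Lambda$. ∎

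### Proof of Theorem 5.1

If $G_X$ is trivial, every $w\in W$ is the value at $X$ of a continuous equivariant function. To see this, extend $gX\mapsto\rho(g)w$ continuously to $V$ and average over $G$.

**First bound.** The group $G$ acts freely on $\mathcal S=\{X:XX^\top=I_d\}$. The quotient $\mathcal G$ is the Grassmannian or its oriented double cover. By (F2) and (F3), $\mathsf p_1^{ab}\ne0$ on $\mathcal G$. The pullback of $\mathsf p_1$ to $\mathcal S$ is zero, because the tautological bundle becomes trivial there.

Merge repeated evaluation points, and let $F(X)\subseteq GX$ be the set of points with nonzero coefficient in $\mathcal Ef(X)$. It is nonempty by the observation above. By equivariance, it depends only on the orbit.

Suppose an open set $U\subseteq V$ meets $F(X)$. Some continuous $f$ supported in $U$ has $\mathcal Ef(X)\ne0$. By continuity, $U$ meets $F(X')$ for all $X'$ near $X$.

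Let $\mathcal G_i\subseteq\mathcal G$ be the set of orbits with $|F|=i$. Applying the last statement to small disjoint neighborhoods of the $i$ points shows that they vary continuously over $\mathcal G_i$. They therefore form an $i$-sheeted covering of $\mathcal G_i$ contained in $\mathcal S$. By (F3), $\mathsf p_1$ vanishes on an open neighborhood of $\mathcal G_i$.

These $k$ open sets cover $\mathcal G$. The relative cup product gives $\mathsf p_1^k=0$, and hence $k>ab$.

**Second bound.** We use the following lemma, which holds for any compact group acting linearly on $V$.

**Lemma B.1.** *Let $\mathcal E$ be a $k$-point projection of gain at most $\Lambda<\infty$. Let $X$ be a limit of points with trivial stabilizer, and put $H=G_X$. Then there are $h_1,\ldots,h_k\in H$ and $B_1,\ldots,B_k\in\operatorname{End}(W)$ such that*
$$\sum_iB_i\rho(h_i)=I,\qquad(I-\Pi_H)\sum_iB_i=0,\qquad\Big\|\sum_iB_iy_i\Big\|\le\Lambda\max_i\|y_i\|$$
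*for all $y_i\in W$. For scalar weights, $B_i=w_i\rho(h_i)^{-1}$ with $w_i\in\mathbb R$.*

*Proof.* Take $X_j\to X$ with trivial stabilizers. Merge repeated evaluation points and pad with zero coefficients. Continuous functions can take arbitrary values at distinct points, so the $A_i(X_j)$ satisfy the norm inequality. Reproduction of equivariant functions gives $\sum_iA_i(X_j)\rho(g_i(X_j))=I$.

Along a subsequence, $A_i(X_j)\to A_i$ and $g_i(X_j)\to g_i$, and both relations persist. Moreover, $\sum_iA_if(g_iX)=\mathcal Ef(X)$ is fixed by $H$ for every continuous $f$.

Write $g_i=\bar g_ih_i$ with $h_i\in H$, using one representative $\bar g_i$ for each coset. Put $B_i=A_i\rho(\bar g_i)$. For any $y\in W$, there is a continuous $f$ with $f(g_iX)=\rho(\bar g_i)y$ for all $i$. This gives the second relation, and the other claims follow by substitution. ∎

Take $X$ of rank $d-2$, so that $H$ is $SO(2)$ or $O(2)$. Write $h_i=R_{\varphi_i}$ or $h_i=R_{\varphi_i}\sigma$, where $R_\varphi$ is a rotation and $\sigma$ is a fixed reflection in $H$. If $\Pi_Hy=0$, the lemma gives
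$$y=(I-\Pi_H)\sum_iB_i(\rho(h_i)y-y),\qquad\text{so}\qquad\|y\|\le\Lambda\max_i\|\rho(h_i)y-y\|.\tag{5}$$

Let $D=\lceil7\Lambda\rceil$, and suppose $D^k\le L$. By Dirichlet's simultaneous approximation theorem, there is $1\le m\le L$ with $|e^{\mathrm im\varphi_i}-1|\le2\pi/D<1/\Lambda$ for all $i$. Choose $y\ne0$ of frequency $m$. If $H=O(2)$, choose it fixed by $\sigma$, which is possible in each two-dimensional irreducible representation of $O(2)$. This $y$ contradicts (5). Hence $D^k\ge L+1$. ∎

### Proof of Proposition 5.3

Apply Lemma B.1 at $X=0$, where $H=G$. The first relation gives $\sum_iw_i=1$, and the second then gives
$$\sum_iw_i\rho(h_i^{-1})=\Pi_G=\int_G\rho(g)\,dg.\tag{6}$$
Thus the nodes $h_i^{-1}$ integrate all matrix coefficients of $W$ exactly.

We now use the classical dimension bound for cubature formulas. Let $\mathcal F$ be a space of real functions on $G$ whose squares lie in the span of these coefficients. If $k<\dim\mathcal F$, some nonzero $\phi\in\mathcal F$ vanishes at all nodes. Then (6) gives $\int\phi^2=0$, a contradiction.

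For claim 1, let $\mathcal F$ be spanned by the matrix coefficients of degrees $\ell\le L/2$. Its dimension is $\sum_{\ell\le L/2}(2\ell+1)^2\ge L^3/6$. For claim 2, use the coefficients of $\bigwedge^t\mathbb R^d\subseteq(\mathbb R^d)^{\otimes t}$. This representation is absolutely irreducible for $t<d/2$, so $\dim\mathcal F=\binom dt^2$. ∎

### Proof of Theorem 6.1

Let $\tau_i$ exchange columns $i$ and $i+1$, and let $\gamma_i(c)$ be the distance between these columns of $c$. For $J\subseteq\{1,\ldots,n-1\}$, write $T_J$ and $\Pi_J$ for the operators associated with $\{\tau_i:i\in J\}$. Lemma 4.1 applies to them unchanged.

Put $J(c)=\{i:\gamma_i(c)=0\}$ and $J_\nu=J_\nu(c,v)=\{i:\gamma_i(c)\le e^{\nu+v}\}$. Define
$$Sf(c):=\Pi_Gf(c)+\int_0^1\sum_{\nu\in\mathbb Z}(\Pi_{J_{\nu-1}}-\Pi_{J_\nu})\,T_{J_\nu}f(c)\,dv.$$
The sum has at most $n-1$ nonzero terms, and $Sf(c)$ uses only the $n$ values $f(c)$ and $f(\tau_ic)$. Since $J_\nu\supseteq J(c)$, the vector $Sf(c)$ is fixed by $\tau_i$ for every $i\in J(c)$. For equivariant $f$, the sum telescopes to $(\Pi_{J(c)}-\Pi_G)f(c)$, so $Sf=f$.

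Next, let $f$ be continuous and $c^j\to c$. Choose $\nu_0$ with $e^{\nu_0+1}$ below every nonzero $\gamma_i(c)$. For almost every $v$ and all large $j$, we have $J_\nu(c^j,v)=J_\nu(c,v)$ for every $\nu\ge\nu_0$. The terms with $\nu>\nu_0$ therefore converge. The others have $J_\nu(c^j,v)\subseteq J(c)$, and they tend to zero by Lemma 4.1. By dominated convergence, $Sf$ is continuous.

As in Dym et al. (2024), we now order the points along a direction. Let $c_u(X)$ sort the columns of $X$ by their inner products with $(1,u,\ldots,u^{d-1})$. Distinct columns tie for at most $(d-1)\binom n2$ values of $u$. Outside these values, $c_u(X)$ is invariant, locally constant in $u$, and continuous at $X$. Its equal columns are adjacent, so its stabilizer is generated by the $\tau_i$ with $i\in J(c_u)$.

Choose $g_u$ with $X=g_uc_u$, and set
$$\mathcal Ef(X):=\int_0^1\rho(g_u)\,Sf(c_u)\,du.$$
The integrand does not depend on the choice of $g_u$. Hence $\mathcal Ef$ is equivariant, and it equals $f$ when $f$ is equivariant.

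If $X_j\to X$, then for almost every $u$, each limit point $g$ of $g_u(X_j)$ satisfies $X=gc_u$. The integrands therefore converge, which proves continuity. The gain is finite because there are finitely many operators $T_J$. Each interval on which $c_u$ is constant needs $n$ evaluations, which gives the stated count.

Finally, (6) also holds for $S_n$. In the regular representation, the matrices $\rho(g)$ are linearly independent and $\Pi_G=\frac1{n!}\sum_g\rho(g)$. Hence (6) requires all $n!$ nodes. ∎
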